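# Finite partial monitoring against a lazy opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Some partial-monitoring games cannot be learned, because their feedback does not determine which action is best. We show that many of these "hopeless" games become learnable under an assumption on timing alone. The opponent may write down any sequence of outcomes, but in each round, with probability $\lambda$, it fails to advance and the previous outcome is used again. There is a sharp threshold at $\lambda=1/2$. Above it, every game whose loss differences are functions of the joint feedback of all actions has regret $\widetilde O(T^{2\lambda/(4\lambda-1)})$. Neither the threshold nor the exponent can be improved. When feedback arrives with a polylogarithmic delay, we determine the minimax exponent of every finite game for every $\lambda$. As an application, bilateral trade on a price grid with one-bit feedback, hopeless against i.i.d. traders, is learnable for $\lambda>1/2$.

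## 1. Introduction

A finite partial-monitoring game $G=(L,H)$ consists of two known $N\times M$ matrices. In round $t$ a learner picks an action $I_t\in\underline N=\{1,\dots,N\}$ and an opponent picks an outcome $J_t\in\underline M$. The learner loses $L[I_t,J_t]$ but is told only the symbol $H[I_t,J_t]$. Its regret is
$$R_T=\max_{k\in\underline N}\ \mathbb E\sum_{t=1}^T\big(L[I_t,J_t]-L[k,J_t]\big).$$
Against both i.i.d. and arbitrary outcomes, the minimax regret is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$. The game is accordingly called trivial, easy, hard or hopeless.

Bartók, Zolghadr and Szepesvári (2012) showed that a hard game behaves like an easy one if the opponent's distribution avoids certain boundaries. Their assumption restricts where the opponent plays, and their results leave hopeless games aside. We restrict only when the opponent moves.

A **$\lambda$-lazy opponent**, for $\lambda\in[0,1)$, fixes an arbitrary *script* $x_1,x_2,\ldots\in\underline M$ before play. The outcomes are
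$$J_t=x_{n_t},\qquad n_1=1,\qquad n_{t+1}=n_t+\xi_t,$$
where the $\xi_t$ are hidden independent Bernoulli$(1-\lambda)$ variables. The case $\lambda=0$ is the usual oblivious adversary. Random scripts give the opponent no extra power. The model therefore includes every function of a Markov chain, on any state space, that stays put with probability at least $\lambda$. No stationarity or mixing is assumed.

We also allow a *delay* $d\ge0$: the symbol of round $t$ arrives at the end of round $t+d$. The standard protocol has $d=0$. We write $R_T(G,\lambda,d)$ for the infimum over learners of the supremum of $R_T$ over scripts.

### 1.1. Related work

Piccolboni and Schindelhauer (2001) characterized the hopeless games, and Cesa-Bianchi et al. (2006) obtained the rate $T^{2/3}$. The four-way classification was completed by Bartók et al. (2011, 2014), Foster and Rakhlin (2012), and Lattimore and Szepesvári (2019). The same four rates persist under convex restrictions on an i.i.d. opponent (Kirschner et al., 2023). Lattimore (2022) found other exponents with infinitely many outcomes, and with the weaker benchmark of Rustichini (1999). We keep the game finite and the benchmark unchanged.

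Dependence over time has long been used to identify hidden structure (Blackwell and Koopmans, 1957). Zhou et al. (2021) use it in bandits driven by a finite hidden chain, under rank conditions. Our opponent has no finite-dimensional description to estimate.

We borrow two techniques. The outer loop of our algorithm is NeighborhoodWatch (Foster and Rakhlin, 2012), which builds on Blum and Mansour (2007) and on Exp3 (Auer et al., 2002). Our use of generating functions comes from trace reconstruction (De et al., 2017; Nazarov and Peres, 2017) and population recovery (Moitra and Saks, 2013). The closest analytic precedent is Polyanskiy et al. (2017), who derive sharp exponents from exponentials of Möbius maps on tangent discs.

### 1.2. Contributions

Classical observability asks whether loss differences lie in the *linear span* of the feedback. We show that for $\lambda>1/2$ the learner can also use the *algebra* generated by the feedback, and we find exactly what this costs.

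Theorem 1 gives an algorithm with regret $\widetilde O(T^{\alpha})$, with or without a polylogarithmic delay. For a nontrivial game and $\lambda>1/2$, linear algebra selects $\alpha$ from
$$\frac12,\qquad \frac1{2\lambda},\qquad \frac23,\qquad \frac{2\lambda}{4\lambda-1},\qquad 1 .$$
For $\lambda\le1/2$, it is the classical exponent. The new exponents do not depend on how many actions' symbols must be combined.

Theorem 2 gives a matching lower bound for every game when $d\ge\log^3T$. Without delay, it gives one for games in which information carries a large fee. Some such proviso is necessary (Remark 1), and we do not classify all games at $d=0$.

Theorem 3 extends learnability to continuous-time opponents that move at any rate below $\pi$ per round.

## 2. Definitions and notations

Constants $c,C>0$ may depend on $G$ and $\lambda$. The notation $\widetilde O$ also hides powers of $\log T$ with the same dependence. We take $T$ large throughout.

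Let $\ell_i\in\mathbb R^M$ be the $i$th row of $L$, and let $\Delta_M$ be the probability simplex.

**Definition 1** (Cells and neighbors). The *cell* $\mathcal C_i$ is the set of $p\in\Delta_M$ at which $i$ minimizes $\ell_i^\top p$. Action $i$ is *Pareto-optimal* if $\dim\mathcal C_i=M-1$. Two Pareto-optimal actions form a pair of *neighbors* $e=\{i,j\}$ if $\dim(\mathcal C_i\cap\mathcal C_j)=M-2$. We then put
$$N_e^+=\{k:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_k\}.$$
The set $\mathcal N_i$ consists of $i$ and its neighbors.

If there are no neighbors, one action is always optimal and the minimax regret is zero. We exclude this case. The following facts are standard.

**Lemma 1.** *Let $e=\{i,j\}$ be neighbors.*

*(a) At some $p\in\Delta_M$ with positive coordinates, the set of optimal actions is $N_e^+$.*

*(b) For $k\in N_e^+$, $\ell_k$ is a convex combination of $\ell_i$ and $\ell_j$. Hence some distribution $q_e$ with support $N_e^+$ has mean loss vector $(\ell_i+\ell_j)/2$.*

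*(c) For every action $k$ and every $z\ge0$, $\ (\ell_i-\ell_k)^\top z\le C\max_{l\in\mathcal N_i}(\ell_i-\ell_l)^\top z$.*

*Proof.* The vector $f=\ell_i-\ell_j$ takes both signs, and $\mathcal C_i\cap\mathcal C_j$ spans $f^\perp$. A point $p$ in its relative interior is therefore positive. An action optimal at $p$ is optimal on the whole intersection, which gives (a).

For such an action, $\ell_k-\ell_j=\theta f$. Optimality of $j$ and $i$ on their own cells forces $\theta\in[0,1]$, which gives (b).

Every facet of $\mathcal C_i$ that meets the interior of $\Delta_M$ is shared with a neighbor. So the inequalities $z\ge0$ and $(\ell_i-\ell_l)^\top z\le0$ for $l\in\mathcal N_i$ imply $(\ell_i-\ell_k)^\top z\le0$. Farkas' lemma gives (c). □

**Definition 2** (Span and algebra). A *signal* of action $k$ is a function $j\mapsto\mathbb I\{H[k,j]=\sigma\}$. For a set $B$ of actions, $V(B)\subseteq\mathbb R^M$ is the span of their signals, and $A(B)$ is the span of all products of their signals.

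Thus $A(B)$ consists of all functions of the tuple $(H[k,j])_{k\in B}$. We abbreviate $V_e=V(N_e^+)$, $A_e=A(N_e^+)$, $V=V(\underline N)$ and $A=A(\underline N)$. Local and global observability of $e$ mean that $\ell_i-\ell_j$ lies in $V_e$ and in $V$, respectively.

Put
$$\kappa=\frac{(2\lambda-1)_+}{\lambda},\qquad \mu=\frac{(2\lambda-1)_+}{2(1-\lambda)},$$
with $\kappa=0$ at $\lambda=0$. For $\lambda>1/2$ we have $1/\kappa=1+1/(2\mu)$.

*Table 1. Spaces and their prices.*

| Space | Price | For $\lambda\le1/2$ | For $\lambda>1/2$ |
|---|---|---|---|
| $V_e$ | $1/2$ | $1/2$ | $1/2$ |
| $A_e$ | $1-\kappa/2$ | $1$ | $1/(2\lambda)$ |
| $V$ | $2/3$ | $2/3$ | $2/3$ |
| $A$ | $2/(2+\kappa)$ | $1$ | $2\lambda/(4\lambda-1)$ |
| $\mathbb R^M$ | $1$ | $1$ | $1$ |

**Definition 3** (Exponent). For neighbors $e=\{i,j\}$, let $\alpha_e$ be the least number such that $\ell_i-\ell_j$ lies in the sum of the spaces of price at most $\alpha_e$. The *exponent of the game* is $\alpha=\max_e\alpha_e$.

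## 3. The proposed algorithm

Suppose we need $g_0(J_t)g_1(J_t)$, where $g_0$ and $g_1$ are signals of different actions. We can observe $g_0(J_t)g_1(J_{t+\tau})$ for any lag $\tau\ge1$, but never for $\tau=0$. Each fixed lag can have constant bias, and the learner does not know which rounds are repeats.

We combine many lags so that their biases cancel. Over $\tau$ rounds, the advance of the script has generating function $\varphi(z)^\tau$, where
$$\varphi(z)=\lambda+(1-\lambda)z .$$
We therefore want a polynomial $F$ with $F(0)=0$ and $F(\varphi(z))\approx1$ on the unit disc. The image of that disc under $\varphi$ misses the origin exactly when $\lambda>1/2$.

Longer products need several lags. Multiplying one-variable solutions would multiply their costs, which the next lemma avoids. Write $\|F\|$ for the sum of the absolute values of the coefficients of $F$, and $F\circ\varphi$ for substitution in every variable.

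**Lemma 2.** *Let $\lambda>1/2$ and $1\le k\le N$. For every large integer $h$ there is a real polynomial $F(w_1,\dots,w_k)$ of degree $O(h^2)$, divisible by $w_1\cdots w_k$, such that*
$$\|F\|\le Ch^{2k}e^{h/2},\qquad \|F\circ\varphi-1\|\le Ch^{2k}e^{-\mu h}.$$

*Proof.* Let $\rho=1+1/h$ and
$$y(w)=\exp\Big(\frac1{1+2/h}-\frac1{1+2/h-w}\Big),$$
so that $y(0)=1$. On a disc centered on the real axis and lying to the left of the pole, the real part of $1/(1+2/h-w)$ is smallest at the leftmost point. Hence
$$|y(w)|\le e^{1/2+O(1/h)}\ \ (|w|\le\rho),\qquad |y(\varphi(z))|\le e^{-\mu+O(1/h)}\ \ (|z|\le\rho).$$
With $y_r=y(w_r)$, define
$$F_0=\prod_{r=1}^k(1-y_r)\sum_{m_1+\dots+m_k<h}y_1^{m_1}\cdots y_k^{m_k}.\tag{1}$$
This vanishes whenever some $w_r=0$.

If the sum were unrestricted, (1) would equal $1$ as a formal series in the $y_r$. So all monomials of $F_0-1$ have degree between $h$ and $h+k-1$ in the $y_r$. Their coefficients have absolute sum at most $(2h)^k$. On the polydisc of radius $\rho$, this gives
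$$|F_0|\le Ch^ke^{h/2},\qquad |F_0\circ\varphi-1|\le Ch^ke^{-\mu h}.$$
By Cauchy's estimates, the Taylor coefficient with multi-index $\tau$ is at most $\rho^{-|\tau|}$ times the supremum. Since $\sum_\tau\rho^{-|\tau|}=(h+1)^k$, both claimed bounds hold for $F_0$.

Let $F$ be its Taylor polynomial of degree $D=\lceil(4\mu+2)h^2\rceil$. Then
$$\|F-F_0\|\le Ch^{2k}e^{h/2}\rho^{-D/2}\le Ch^{2k}e^{-\mu h}.$$
Substituting $\varphi$ does not increase $\|\cdot\|$, which completes the proof. □

For the algorithm, assume $\alpha<1$ and set $\varepsilon=T^{\alpha-1}$. If $\lambda>1/2$, take $h=\lceil\mu^{-1}\log(1/\varepsilon)\rceil$ and $D$ as above. Otherwise take $D=2$.

Play is divided into *blocks* of independent random lengths $K$, with
$$\mathbb P(K\ge t)=(1-1/D)^{t-1}\quad\text{for } t\le K_{\max}=D(\lceil\log T\rceil+1),$$
and $K\le K_{\max}$. The random length lets us correct for lags that would run past the end of a block.

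Let $\mathcal F$ be the entire past at the start of a block, including the current position in the script. Let $o\in\mathbb R^M$ be the expected vector of outcome counts in the block, given $\mathcal F$.

**Lemma 3.** *Suppose the actions in a block are drawn independently from a fixed distribution $q$ with support $B$. Let $f\in V(B)$, or let $\lambda>1/2$ and $f\in A(B)$. There is a statistic $\widehat f$ of the block's observations with*
$$\big|\mathbb E[\widehat f\mid\mathcal F]-f^\top o\big|=\widetilde O(\varepsilon).$$
*It satisfies $|\widehat f|=\widetilde O(1)$ in the first case and $|\widehat f|=\widetilde O(\varepsilon^{1-1/\kappa})$ in the second.*

*Proof.* By linearity, let $f=g_0\cdots g_k$, where $g_r$ is a signal of $i_r\in B$ and $k<N$. In the first case $k=0$. Take $F=1$ if $k=0$, and otherwise take $F=\sum_\tau F_\tau w^\tau$ from Lemma 2.

Number the rounds of the block from $1$, and imagine it continued to round $K_{\max}$. Put
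$$\widehat g_r(t)=\frac{\mathbb I\{I_t=i_r\}\,g_r(J_t)}{q(i_r)},\qquad Y_t=\sum_\tau F_\tau\prod_{r=0}^k\widehat g_r(t+\tau_1+\dots+\tau_r).$$
Every lag is positive, so each product involves distinct rounds. Averaging over the actions therefore replaces $\widehat g_r$ by $g_r$. The advances of the script over successive lags are independent. Thus, given $n_t=n$, the mean of $Y_t$ is
$$\sum_m (F\circ\varphi)_m\ g_0(x_n)\,g_1(x_{n+m_1})\cdots g_k(x_{n+m_1+\dots+m_k}).$$
Whatever the script, this is within $\|F\circ\varphi-1\|=\widetilde O(\varepsilon)$ of $f(x_n)$. Also $|Y_t|\le C\|F\|$, and $e^{h/2}=O(\varepsilon^{1-1/\kappa})$.

Now let
$$\widehat f=(1-1/D)^{-D}\sum_{t\le K-D}Y_t .$$
The prefactor is at most $4$. Since $K$ is independent of the $Y_t$, each $t\le K_{\max}-D$ has expected weight exactly $\mathbb P(K\ge t)$. The remaining rounds contribute $O(D/T)$ to $f^\top o$. □

For each ordered pair of neighbors, Definition 3 provides a decomposition
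$$\ell_j-\ell_i=f^{\rm loc}_{ij}+f^{\rm glob}_{ij}.$$
The first term lies in $V_e$ or $A_e$, and the second is zero or lies in $V$ or $A$. Only spaces of price at most $\alpha$ are used.

---

**Algorithm 1** LagZero (for $d=0$)

**Input:** $L,H,\lambda,T$ and parameters $\eta,\beta$.

Set $Z_{ij}=0$ for all Pareto-optimal $i$ and all $j\in\mathcal N_i$. For each block:

1. Let $P_{ij}\propto e^{-\eta Z_{ij}}$ on $j\in\mathcal N_i$, and let $Q_{ij}=(1-\beta)P_{ij}+\beta/|\mathcal N_i|$.
2. Find a distribution $\nu$ with $\nu Q=\nu$. Draw $i\sim\nu$, $j\sim Q_{i\cdot}$ and the length $K$.
3. If $j=i$, play $i$ throughout and set $Y=0$. Otherwise:
   - with probability $1-\varepsilon$, draw the actions from $q_{\{i,j\}}$ and set $Y=\widehat f^{\rm loc}_{ij}/(1-\varepsilon)$;
   - with probability $\varepsilon$, draw them uniformly from $\underline N$ and set $Y=\widehat f^{\rm glob}_{ij}/\varepsilon$.
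4. Add $Y/Q_{ij}$ to $Z_{ij}$.

---

With delay $d$, we give the blocks in rotation to $d+1$ copies of the algorithm, following Weinberger and Ordentlich (2002). Each copy then has all its feedback before its next block.

**Computational complexity.** The neighbors, decompositions and polynomials are computed before play. For a fixed game, each block then takes a polylogarithmic number of arithmetic operations.

## 4. Analysis of the algorithm

We begin with the upper bound.

**Theorem 1.** *For every game, every $\lambda\in[0,1)$ and every $d\ge0$,*
$$R_T(G,\lambda,d)=\widetilde O\big((d+1)T^\alpha\big).$$

For the converse, call $G$ an *inspection game with fee $\gamma$* if it has the following form. Actions $1$ and $2$ give constant feedback, and $\ell_1-\ell_2$ takes both signs. Every other action, called an inspection, has constant loss $\gamma$ and arbitrary feedback.

**Theorem 2.** *Suppose that either*

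*(a) $G$ is any game and $d\ge\log^3T$, or*

*(b) $G$ is an inspection game whose fee exceeds a constant depending on $\ell_1,\ell_2,\lambda$, and $d=0$.*

*Then $R_T(G,\lambda,d)\ge cT^\alpha/\log^4T$. If $\alpha=1$ and $\lambda\ne1/2$, then $R_T(G,\lambda,d)\ge cT$.*

The two theorems give the classification.

**Corollary 1.** *For every game and every $\lambda\in[0,1)$, $\ R_T(G,\lambda,\lceil\log^3T\rceil)=\widetilde\Theta(T^\alpha)$.*

With the examples of Section 5.1, they also give a sharp statement for the standard protocol.

**Corollary 2.** *Let $d=0$, and consider the games whose neighboring loss differences lie in $A$. If $\lambda>1/2$, each has regret $\widetilde O(T^{2\lambda/(4\lambda-1)})$, and for one of them this is tight up to logarithms. If $\lambda\le1/2$, one of them has linear minimax regret.*

*Remark 1.* Theorem 2 cannot hold for all games at $d=0$, because the learner can bet on a repeat. Consider guessing a fully observed bit with $\lambda\ge1/2$. For either value $b$, predicting the previous bit makes at most $2+2S_b$ errors, where $S_b$ counts changes away from $b$. Now $\mathbb ES_b$ is at most $1-\lambda$ times the expected number of rounds with outcome $b$. So the regret is at most $2$, although $\alpha=1/2$. A short delay prevents such bets.

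*Remark 2.* The algorithm needs only a lower bound on $\lambda$. A lazier opponent is a $\lambda$-lazy one whose script entries have been repeated a geometric number of times.

The method also applies when the opponent can skip entries.

**Theorem 3.** *Let the $\xi_t$ be Poisson with mean $r<\pi$, and let $d=0$. If all neighboring loss differences lie in $A$, the minimax regret is $O(T^{1-c})$ for some $c>0$.*

By uniformization, this covers every function of a continuous-time Markov chain with jump rates at most $r$. We do not know whether $\pi$ is the true threshold.

### 4.1. Proofs of the upper bounds

*Proof of Theorem 1.* The case $\alpha=1$ is trivial. Otherwise, by Lemma 3, a component in $V_e$, $A_e$, $V$ or $A$ contributes respectively
$$\widetilde O(1),\qquad \widetilde O(\varepsilon^{2-2/\kappa}),\qquad \widetilde O(\varepsilon^{-1}),\qquad \widetilde O(\varepsilon^{1-2/\kappa})$$
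to $\mathbb E[Y^2\mid\mathcal F,i,j]$. The same quantities bound its contribution to $|Y|$. Each of these four powers of $\varepsilon$ is at most $T\varepsilon^2$ exactly when the price of its space is at most $\alpha$.

So some $\Lambda=\widetilde O(T\varepsilon^2)$ bounds both $|Y|$ and its conditional second moment. Choose $\eta=1/\sqrt{\Lambda T}$ and $\beta=N\eta\Lambda=\widetilde O(\varepsilon)$.

Complete the last block beyond round $T$, which changes the regret by $\widetilde O(1)$. Consider one of the $d+1$ copies. Index its blocks by $m$; there are at most $T$ of them. Let $\Delta_{mij}$ be the increment of $Z_{ij}$ in block $m$. Since $\eta|\Delta_{mij}|\le1$, the exponential-weights inequality gives, for each $i$ and each $l\in\mathcal N_i$,
$$\sum_m\Big(\sum_jP_{mij}\Delta_{mij}-\Delta_{mil}\Big)\le\frac{\log N}\eta+\eta\sum_{m,j}P_{mij}\Delta_{mij}^2 .\tag{2}$$
The expectation of the right side is at most $\eta^{-1}\log N+2N\eta\Lambda T=\widetilde O(\varepsilon T)$. By Lemma 3,
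$$\mathbb E[\Delta_{mij}\mid\mathcal F_m]=\nu_{mi}(\ell_j-\ell_i)^\top o_m+\widetilde O(\varepsilon).$$
After taking expectations in (2), we can therefore replace $P$ by $Q$ on the left at cost $\widetilde O(\varepsilon T)$.

Stationarity of $\nu_m$ gives $\sum_{i,j}\nu_{mi}Q_{mij}(\ell_j-\ell_i)=0$. Put $z_i=\mathbb E\sum_m\nu_{mi}o_m\ge0$. Summing (2) over $i$, with the best $l$ for each $i$, yields
$$\sum_i\max_{l\in\mathcal N_i}(\ell_i-\ell_l)^\top z_i=\widetilde O(\varepsilon T).\tag{3}$$

Both sampled actions $i$ and $j$ have law $\nu_m$. By Lemma 1(b), the conditional expected loss of block $m$ is $\sum_i\nu_{mi}\ell_i^\top o_m+\widetilde O(\varepsilon)$. The copy's regret against action $k$ is thus
$$\sum_i(\ell_i-\ell_k)^\top z_i+\widetilde O(\varepsilon T).$$
By Lemma 1(c) and (3), this is at most $\widetilde O(T^\alpha)$. Summing over the copies finishes the proof. □

*Proof of Theorem 3.* Now $\varphi(z)=e^{r(z-1)}$. Fix $\rho>1$ with $r\rho<\pi$. The compact set $E=\varphi(\{|z|\le\rho\})$ lies in the simply connected domain $\mathbb C\setminus(-\infty,0]$.

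By Runge's theorem, $1/w$ is a uniform limit of polynomials on $E$. These can be taken real, since $E$ is symmetric under conjugation. So there is a real polynomial $y(w)=1-wP(w)$ with $|y|\le1/2$ on $E$.

Use this $y$ in (1). The result is a polynomial $F$ of degree $O(h)$ with $\|F\|\le e^{Ch}$. Cauchy's estimates give $\|F\circ\varphi-1\|\le Ch^k2^{-h}$. With $h=\lceil\log_2(1/\varepsilon)\rceil$, Lemma 3 holds for some $\kappa\in(0,1)$. The proof of Theorem 1 then gives regret $\widetilde O(T^{2/(2+\kappa)})$. □

### 4.2. Proof of the lower bound

An outcome that lasts one round can be examined by only one action. The opponent therefore tries to hide the difference between two scenarios in such outcomes. It cannot control durations directly, and the next lemma measures how well it can do so indirectly.

A stretch of $n$ script entries lasts a number of rounds with generating function $\psi(s)^n$, where
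$$\psi(s)=\frac{(1-\lambda)s}{1-\lambda s},\qquad \psi^{-1}(v)=\frac{v}{1-\lambda+\lambda v}.$$
For large real $h$, put $\rho=1+1/h$ and $\bar\rho=\psi(\rho)$. Then $1/h\le\bar\rho-1\le C/h$.

**Lemma 4.** *For large $h$ there are real numbers $a_n,b_k$ such that $\sum_{n\ge1}a_n\psi(s)^n=\sum_{k\ge1}b_ks^k$ and*
$$|a_n|\le Che^{\mu h}\bar\rho^{-n},\qquad \tfrac12\le b_1\le1,\qquad |b_k|\le5e^{-h/2}\rho^{-k}\quad(k\ge2).$$
*If $\lambda<1/2$, we may take $b_k=0$ for all $k\ge2$.*

*Proof.* For $\lambda<1/2$, take the coefficients $a_n=(-\lambda)^{n-1}/(1-\lambda)^n$ of $\psi^{-1}$.

Otherwise, let $\omega=1/(1+2/h-s)$, and let $b_k$ be the Taylor coefficients in $s$ of
$$\Gamma=s(1-e^{-h\omega})=(1+2/h)(1-e^{-h\omega})-\int_0^he^{-t\omega}\,dt .$$
Then $b_1=1-e^{-h/(1+2/h)}$. On $|s|=\rho$ we have $h\operatorname{Re}\omega\ge h/2-3/4$, so Cauchy's estimates for $se^{-h\omega}$ bound the other $b_k$.

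Next substitute $s=\psi^{-1}(v)$. Then $\omega$ is a real Möbius function of $v$ with pole $\psi(1+2/h)>\bar\rho$. It maps $\{|v|\le\bar\rho\}$ onto the disc whose diameter joins
$$\omega(-\bar\rho)=-\mu+O(1/h)\qquad\text{and}\qquad\omega(\bar\rho)=h .$$
The second expression for $\Gamma$ shows that it is holomorphic on $|v|\le\bar\rho$ and bounded there by $Che^{\mu h}$. It vanishes at $v=0$. Its Taylor coefficients in $v$ are the required $a_n$. □

*Proof of Theorem 2.* Choose $e=\{i,j\}$ with $\alpha_e=\alpha$, and take $p$ from Lemma 1(a). The vector $\ell_i-\ell_j$ is not in the sum of the constants and the spaces of price less than $\alpha$. Choose $u$ orthogonal to that sum, with $(\ell_i-\ell_j)^\top u=1$.

**Step 1: two opponents.** Choose $h$ as follows:

- (i) if $\lambda>1/2$ and $\alpha<1$, let $h=(1-\alpha)\mu^{-1}\log T$;
- (ii) if $\lambda=1/2$, let $h=\log T$;
- (iii) otherwise, let $h$ be a large constant.

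Put $\zeta=c_0h^{-4}T^{\alpha-1}$, where the small constant $c_0$ is chosen last. The script consists of independent *runs*. Under the sign $\pm$, a run is $n$ copies of outcome $l$ with probability
$$p_l\Big[(1-h^{-2})\mathbb I\{n=1\}+h^{-2}(\bar\rho-1)\bar\rho^{-n}\Big]\pm\zeta u_la_n .$$
These numbers sum to one because $u$ is orthogonal to the constants. They are nonnegative by Lemma 4, since $e^{\mu h}T^{\alpha-1}=O(1)$.

Composing the geometric generating function $(\bar\rho-1)v/(\bar\rho-v)$ with $\psi$ gives $(\rho-1)s/(\rho-s)$. So under either sign, the *duration* of a run, counted in rounds, has law
$$G_k=(1-h^{-2})(1-\lambda)\lambda^{k-1}+h^{-3}\rho^{-k}.$$
Its second moment is at most $m_2=2(1-\lambda)^{-2}+8$.

Given duration $k$, the run's outcome has law $p\pm\varepsilon_ku$, where $\varepsilon_k=\zeta b_k/G_k$. Hence
$$c\zeta\le\varepsilon_1\le C\zeta,\qquad \varepsilon':=\sup_{k\ge2}|\varepsilon_k|\le5\zeta h^3e^{-h/2}.\tag{4}$$
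In particular, $\varepsilon'/\varepsilon_1$ is as small as we wish when $h$ is large.

**Step 2: the gain from repeats.** Let $W$ count the rounds with $I_t\notin N_e^+$. Call a round *exposed* if the learner has already received feedback from an earlier round of the same run. In case (b), count only feedback from inspections.

In case (a), an exposed round requires a run longer than $d$. Each run is that long with probability at most $\lambda^d+\rho^{-d}\le T^{-2}$. The expected number of exposed rounds is thus at most $1$.

In case (b), $N_e^+=\{1,2\}$, so $W$ counts inspections. Charge each exposed round to the first inspection of its run. Condition on the learner's random seed and on all runs begun up to the previous inspection, if any. The time $s$ of the next inspection is then determined, because the other feedback is constant. This inspection is charged only if its run began after the previous one. A run beginning in round $s-a+1$ contributes at most $\sum_kG_k(k-a)_+$ in expectation. The sum over $a\ge1$ is at most $m_2$. So the expected number of exposed rounds is at most $m_2\mathbb E_\pm W$.

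Let $k(t)$ be the duration of the run containing round $t$. Given all durations, the seed and the earlier runs, it is determined whether $t$ is exposed. If it is not, $I_t$ is also determined, while $J_t$ has law $p\pm\varepsilon_{k(t)}u$.

Use the comparators $i_+=j$ and $i_-=i$. The expected regret under the sign $\pm$ is then at least $\mathbb E_\pm X_\pm-C$, where
$$X_\pm=\sum_{t=1}^T(\ell_{I_t}-\ell_{i_\pm})^\top(p\pm\varepsilon_{k(t)}u)-C_1W .$$
In case (a), $C_1=0$. In case (b), $C_1$ is $m_2$ times the largest range of any $\ell_k-\ell_{i_\pm}$, which does not depend on the fee.

In both cases, taking the fee large in (b), there is $\delta>0$ such that every action outside $N_e^+$ has gap at least $C_1+2\delta$ at $p$. By Lemma 1(b), a round with an action in $N_e^+$ contributes $\theta\varepsilon_{k(t)}$ to $X_+$ and $(1-\theta)\varepsilon_{k(t)}$ to $X_-$, for some $\theta\in[0,1]$.

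Let $S$ count the rounds with $k(t)=1$. For small $c_0$, every action sequence satisfies
$$X_\pm\ge\delta W-T\varepsilon',\qquad X_++X_-\ge S\varepsilon_1-T\varepsilon'.\tag{5}$$

**Step 3: information.** Condition on all durations, and enlarge the record of observations as follows:

- For a run of duration one, record its feedback.
- For a longer run, record the symbols of all actions in $N_e^+$.
- When an action outside $N_e^+$ is first played in a longer run, also record the symbols of all $N$ actions.

This record and the seed determine the learner's actions.

Under the two signs, the conditional laws of each recorded item have likelihood ratio $1+O(\varepsilon_1)$ for a run of duration one, and $1+O(\varepsilon')$ otherwise. They coincide when $u$ is orthogonal to the corresponding space. Let $\chi(U)=0$ if $u\perp U$, and $\chi(U)=1$ otherwise. The chain rule gives
$$\mathrm{KL}\le C\Big(T\varepsilon_1^2\chi(V_e)+T\varepsilon'^2\chi(A_e)+\mathbb E_+[W]\,\varepsilon_1^2\chi(V)+\mathbb E_+[W]\,\varepsilon'^2\chi(A)\Big).\tag{6}$$

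Suppose that $\mathbb E_+W\le T^\alpha$. A term of (6) is present only if $\alpha$ is at most the price of its space. By (4), the first and third terms are therefore $O(c_0^2)$. For the other two we consider the three choices of $h$:

- In (i), $\varepsilon'\le Cc_0T^{(\alpha-1)/\kappa}$. The conditions $\alpha\le1-\kappa/2$ and $\alpha\le2/(2+\kappa)$ make the respective terms $O(c_0^2)$.
- In (ii), $T\varepsilon'^2=O(c_0^2)$.
- In (iii), either $\varepsilon'=0$ or $u\perp A$, so both terms vanish.

For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$.

**Step 4: conclusion.** The mean duration is bounded and $G_1$ is bounded below, uniformly in $h$. So $S\ge c_1T$ with probability at least $1/2$, for some $c_1>0$ independent of $h$. Fix durations for which this holds.

If $\mathbb E_+W\le T^\alpha$, apply the total variation bound to the nonnegative variables $X_\pm+T\varepsilon'$. By (5),
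$$\mathbb E_+X_++\mathbb E_-X_-\ge\tfrac12c_1T\varepsilon_1-2T\varepsilon'.$$
If $\mathbb E_+W>T^\alpha$, the first inequality of (5) gives the same bound, provided $c_0$ is small. For all other durations the sum is at least $-2T\varepsilon'$.

Average over the durations, and take $h$ large enough that $\varepsilon'\le c_1\varepsilon_1/16$. The two regrets then sum to at least
$$c_1T\varepsilon_1/8-C\ \ge\ cT^\alpha h^{-4}.$$
Some deterministic script forces at least half of this. Finally, $h=O(\log T)$ always, and $h$ is constant when $\alpha=1$ and $\lambda\ne1/2$. □

*Remark 3.* It matters that the opponent does not see the $\xi_t$. If it did, it could produce any duration law with hazard rate at most $1-\lambda$. It could then use $G_k=h^{-1}\rho^{-k}$ and $b_k=\mathbb I\{k=1\}$, with $h$ a large constant. Steps 2–4 of case (a) would give the classical exponents for every $\lambda$.

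## 5. Examples

### 5.1. A game with two bits

The outcome is a pair of signs $(x,y)$, and the learner must guess whether they agree. One guess reveals $x$ and the other reveals $y$:
$$L=\begin{pmatrix}0&1&1&0\\1&0&0&1\end{pmatrix},\qquad H=\begin{pmatrix}a&a&b&b\\a&b&a&b\end{pmatrix}.$$
The loss difference is $-xy$. It lies in $A_e$ but not in $V=\operatorname{span}\{1,x,y\}$. The game is classically hopeless, and $\alpha=1/(2\lambda)$ for $\lambda>1/2$.

Adding an action with loss $2$ that reveals $xy$ makes the game hard. Its exponent is $\min\{2/3,1/(2\lambda)\}$, which starts to fall at $\lambda=3/4$.

Alternatively, make both guesses blind and add two inspections, one revealing $x$ and the other $y$. For $\lambda>1/2$ and a large fee, Theorems 1 and 2(b) give minimax regret $\widetilde\Theta(T^{2\lambda/(4\lambda-1)})$ without delay.

For $\lambda\le1/2$, both the first game and the inspection game have linear regret without delay. Start with a uniform $x$, and let the script flip both signs with probability $1/(2(1-\lambda))$ at each entry. Then $xy$ never changes, while the values of $x$ in successive rounds are independent fair coins. The observations have the same law whether $xy=1$ or $xy=-1$. This completes the proof of Corollary 2.

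### 5.2. Two-sided Dynamic Pricing

In the Dynamic Pricing game of Bartók, Zolghadr and Szepesvári (2012), the signals are nested thresholds. Span and algebra coincide, so the exponent does not depend on $\lambda$. A second trader changes this.

A broker posts a price $i\in\underline N$, where $N\ge4$. A seller and a buyer have private values $s,v\in\underline N$. The broker sees only the trade indicator $t_i=\mathbb I\{s\le i\le v\}$, and its loss is minus the gain from trade, $-(v-s)t_i$. Cesa-Bianchi et al. (2021) proved linear regret for the continuous version with i.i.d. pairs of correlated values, even when each trader's answer is seen.

All losses lie in $A$, because
$$(v-s)t_i=t_i\Big(\sum_kt_k-1\Big).$$

At the outcome $(2,3)$ only prices $2$ and $3$ are optimal, and $\ell_2-\ell_3$ takes both signs. So $e=\{2,3\}$ is a pair of neighbors, with $N_e^+=\{2,3\}$. Let $u$ equal $+1$ at the outcomes $(1,2)$ and $(2,1)$, $-1$ at $(1,1)$ and $(2,2)$, and $0$ elsewhere. Then $u$ is orthogonal to $V+A_e$, while $(\ell_2-\ell_3)^\top u=-1$.

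Hence $\alpha=1$ for $\lambda\le1/2$, and $\alpha=2\lambda/(4\lambda-1)$ for $\lambda>1/2$. For instance, if each pair of traders stays for another round with probability $3/4$, the broker achieves regret $\widetilde O(T^{3/4})$ against any sequence of traders.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, Cs. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.

Bartók, G., Pál, D., and Szepesvári, Cs. Minimax regret of finite partial-monitoring games in stochastic environments. *COLT*, 2011.

Bartók, G., Zolghadr, N., and Szepesvári, Cs. An adaptive algorithm for finite stochastic partial monitoring. *ICML*, 2012. arXiv:1206.6487.

Blackwell, D. and Koopmans, L. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1957.

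Blum, A. and Mansour, Y. From external to internal regret. *JMLR*, 2007.

Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. A regret analysis of bilateral trade. *EC*, 2021.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.

De, A., O'Donnell, R., and Servedio, R. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.

Foster, D. and Rakhlin, A. No internal regret via neighborhood watch. *AISTATS*, 2012. arXiv:1108.6088.

Kirschner, J., Lattimore, T., and Krause, A. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR*, 2023. arXiv:2302.03683.

Lattimore, T. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022. arXiv:2202.10997.

Lattimore, T. and Szepesvári, Cs. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. *ALT*, 2019. arXiv:1805.09247.

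Moitra, A. and Saks, M. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

Nazarov, F. and Peres, Y. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.

Piccolboni, A. and Schindelhauer, C. Discrete prediction games with arbitrary feedback and loss. *COLT*, 2001.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.

Rustichini, A. Minimizing regret: the general case. *Games Econ. Behav.*, 1999.

Weinberger, M. and Ordentlich, E. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

Zhou, X., Xiong, Y., Chen, N., and Gao, X. Regime switching bandits. *NeurIPS*, 2021. arXiv:2001.09390.
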